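# LIPSCHITZ FEEDBACK LAWS FOR NONLINEAR PROGRAMMING AND THEIR OPTIMAL STIFFNESS ON STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a Lipschitz feedback law can solve a nonlinear programming problem while keeping the state feasible and using the objective as a Lyapunov function. For $C^2$ problems with compact sublevel sets that satisfy the Mangasarian–Fromovitz condition, we construct a locally Lipschitz vector field from first-order data at the current point. Its equilibria are the critical points, and an equilibrium is exponentially stable if and only if the objective grows quadratically there.

We then consider strongly convex problems with $n\ge2$ variables, $k\ge2$ convex inequality constraints and condition number $\kappa$, under normalized derivative bounds and a uniform Mangasarian–Fromovitz margin. On this class, the ratio of the Lipschitz constant of the field to the pointwise decay rate of the Lyapunov function is $O\big(\kappa\sqrt{\min(n,\log k)}\big)$. No law based on local information, even on derivatives of all orders, achieves a smaller order. The field is defined implicitly. We show that no formula made of a fixed number of sums, products, inversions and positive parts of polynomial-size matrices has a finite ratio in all dimensions.

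## 1. Introduction

A Nonlinear Programming (NLP) problem can be solved by steering the integrator $\dot x=u$ with a feedback law. We study the problem

$$\min\{\theta(x):x\in S\},\qquad S=\{x\in\Re^n: h(x)=0,\ g(x)\le0\},\tag{1.1}$$

where $\theta$, $h=(h_1,\dots,h_m)'$ and $g=(g_1,\dots,g_k)'$ are $C^2$, $0\le m<n$ and $k\ge1$. Karafyllis [9] asked for a vector field $F$ on $S$ with six properties.

Property 1: $F(x)$ lies in the contingent cone of $S$ at $x$.

Property 2: $F$ is locally Lipschitz.

Property 3: The zeros of $F$ form the set $\Phi$ of critical (Karush–Kuhn–Tucker) points.

Property 4: $\nabla\theta(x)F(x)<0$ outside $\Phi$.

Property 5: $F$ is given by formulae that do not involve the solution.

Property 6: The design can be tuned for optimal convergence.

He constructed a family of such fields under the linear independence constraint qualification (LICQ), and left the optimal choice undetermined. We ask what the optimum is among all feedback laws that use local information.

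Multiplying $F$ by a constant changes its speed and its sensitivity to state errors by the same factor. The meaningful quantity is therefore the *stiffness* $\Lambda/a$, where $\Lambda$ is a Lipschitz constant of $F$ and

$$\nabla\theta(x)F(x)\le-a\big(\theta(x)-\min\nolimits_S\theta\big).$$

On convex problems with condition number $\kappa$, Antipin's field [4] has stiffness at most $2\kappa$. As pointed out in [9], however, each evaluation requires a projection on $S$, which is another NLP problem. The fields in [9,10] use only data at the current point, but need LICQ.

The safe gradient flow of Allibhoy and Cortés [2] projects on the linearized constraints and is exponentially stable at nondegenerate minimizers. The standard Lipschitz criteria for such controllers require LICQ or a constant rank condition [11], and Example 5.1 shows that this flow can fail to be Lipschitz on a strictly feasible convex problem. Regular substitutes for quadratic programming controllers are studied in [1,12]. The smooth law of [12] needs strictly compatible inequalities, and the descent inequality cannot be strict at a critical point.

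Our results are the following.

- Assuming compact sublevel sets and only the Mangasarian–Fromovitz condition, we construct a first-order law with Properties 1–4. It exponentially stabilizes exactly the minimizers with quadratic growth (Theorem 2.4). No local law that is uniformly Lipschitz under perturbations of the problem and vanishes at critical points can exponentially stabilize any other minimizer (Theorem 3.5).

- On a normalized class of strongly convex, inequality-constrained problems with $n,k\ge2$, the least stiffness of a local law has exact order
$$\kappa\sqrt{\min(n,\log k)},$$
and our construction attains it (Theorem 3.2). This is the main result. The lower bound holds even if the law only has to handle problems satisfying LICQ.

- Without equality constraints, the explicit Euler scheme for the barrier version of our law needs no projection, and its steps are bounded below (Theorem 4.1).

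Our law meets Property 5 only in a weaker sense: it is the unique solution of an explicit equation. Theorem 3.6 shows that matrix formulae of fixed length, such as the one in [9] with constant gains, cannot have finite stiffness on the above class in all dimensions.

Several ingredients have precedents. Deflecting a direction by an amount proportional to its squared length is familiar from feasible direction methods [7]. Smoothing a maximum of $k$ terms at a cost $\log k$ is standard [14]. The factor $\sqrt n$ is known from the Steiner point and Lipschitz selections of convex bodies [15], and our lower bound uses a discrete cube in the spirit of Enflo [6]. Anitescu [3] proved linear convergence of a discrete method under the Mangasarian–Fromovitz and quadratic growth conditions.

Section 2 constructs the law and Section 3 proves its optimality. Sections 4, 5 and 6 contain the numerical scheme, examples and conclusions. Two lemmas are proved in the Appendix.

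**Notations.** Gradients are row vectors and a prime denotes transposition. We write $|\cdot|$ for the Euclidean and induced norms, $|\cdot|_1$ for the $\ell_1$ norm, $\mathbf 1$ for the vector of ones, and $\Pi_K$ for the projection on a closed convex set $K$. Vector inequalities are componentwise. The letter $C$ denotes constants that may change from line to line. A point $x^*\in S$ is *exponentially stable* if, for some $C,a>0$, all solutions starting in $S$ near $x^*$ satisfy $|x(t)-x^*|\le Ce^{-at}|x(0)-x^*|$.

## 2. A Lipschitz feedback law without linear independence

Let $A(x)$ and $B(x)$ be the Jacobians of $h$ and $g$. We assume:

**(H1)** *$S$ is non-empty and $\{x\in S:\theta(x)\le\theta(x_0)\}$ is compact for every $x_0\in S$.*

**(H2)** *At every $x\in S$, $A(x)$ has rank $m$, and some $\xi\in\ker A(x)$ satisfies $g(x)+B(x)\xi<0$.*

Assumption (H2) is the Mangasarian–Fromovitz condition. Where $A$ has rank $m$, let $H=I-A'(AA')^{-1}A$, with $H=I$ if $m=0$, and define

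$$c=H(\nabla\theta)',\qquad G=BH,\qquad s(x,u)=-g(x)-G(x)u,\qquad K(x)=\{u:s(x,u)\ge0\}.$$

Let $X$ be the set of points at which $h=0$, $A$ has rank $m$, and $s(x,\xi)>0$ for some $\xi$. It is a $C^2$ manifold containing $S$. For $x\in X$, with $G_j$ denoting the rows of $G$, put

$$L(x)=\max\big(|Dc(x)|,\ \max_j|DG_j(x)|\big),\qquad M(x)=\inf_{\xi:\ s(x,\xi)>0}\frac{|c(x)|^2+|\xi|^2}{\min_js_j(x,\xi)}.\tag{2.1}$$

Both functions are locally bounded on $X$. The first measures curvature and the second quantifies (H2).

On $S$, the field $U(x,0)=\Pi_{K(x)}(-c(x))$ is the safe gradient flow with unit gain. It is continuous on $X$, because the inequalities defining $K(x)$ are strictly feasible. We smooth it at a scale $\rho>0$ in either of two ways. Each comes with a number $N$.

*Barrier smoothing*, with $N=p=\lceil\ln(k+1)\rceil$:

$$U(x,\rho)=\operatorname*{arg\,min}_{u:\ s(x,u)>0}\Big\{c(x)'u+\frac12|u|^2+\frac{\rho^2}{p}\ln\sum_{j=1}^ks_j(x,u)^{-p}\Big\}.\tag{2.2}$$

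*Gaussian smoothing*, with $N=n$ and $Z$ a centered Gaussian vector of covariance $I/n$:

$$U(x,\rho)=\mathbb E\,\Pi_{K(x)}(-c(x)+\rho Z).\tag{2.3}$$

**Lemma 2.1:** *For either smoothing, let $x\in X$, $\rho,\tilde\rho\ge0$ and $u=U(x,\rho)$. There exists $\mu\ge0$ such that*

$$u+c(x)+G(x)'\mu=0,\qquad s(x,u)\ge0,\qquad\mu's(x,u)\le\rho^2.\tag{2.4}$$

*Moreover, $|U(x,\rho)-U(x,\tilde\rho)|\le|\rho-\tilde\rho|$.*

**Definition 2.2:** *Fix $\varepsilon\in(0,1/2]$. Let $\rho(x)$ be the fixed point of the contraction $\rho\mapsto\varepsilon|U(x,\rho)|$ on $[0,\infty)$. The barrier law and the Gaussian law are given by*

$$F(x)=U(x,\rho(x)),\qquad\text{so that }\rho(x)=\varepsilon|F(x)|.\tag{2.5}$$

**Lemma 2.3:** *Let $x\in X$ and $\rho=\rho(x)$. The vector in (2.4) satisfies $|\mu|_1\le M(x)$. If $\rho>0$, then*

$$\limsup_{X\ni y\to x}\frac{|U(y,\rho)-U(x,\rho)|}{|y-x|}\le2+L(x)+50\varepsilon^{-1}L(x)M(x)\sqrt N,\tag{2.6}$$

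*and for the barrier law we also have $\min_js_j(x,F(x))\ge\rho^2/(3M(x))$.*

**Theorem 2.4:** *Under (H1) and (H2), both laws have the following properties on $S$.*

*a) $A(x)F(x)=0$ and $B(x)F(x)\le-g(x)$.*

*b) $\nabla\theta(x)F(x)\le-\frac34|F(x)|^2$.*

*c) $F(x)=0$ if and only if $x\in\Phi$. Moreover, $|F(x)-U(x,0)|\le\varepsilon|F(x)|$.*

*d) $F$ is locally Lipschitz. On a convex subset of $S$ where $L\le\bar L$ and $M\le\bar M$, it has the Lipschitz constant*

$$4+2\bar L+100\varepsilon^{-1}\bar L\bar M\sqrt N.\tag{2.7}$$

*For the system $\dot x=F(x)$ the following statements hold.*

*1) From every point of $S$ there is a unique solution. It is defined for all $t\ge0$, stays in $S$, and has all its limit points in $\Phi$.*

*2) Suppose that $h$ is affine, the $g_j$ are convex and $\nabla^2\theta\succeq\kappa^{-1}I$, with $\kappa\ge1$. Then $\nabla\theta F\le-\kappa^{-1}(\theta-\min_S\theta)$ on $S$.*

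*3) A point $x^*\in S$ is exponentially stable if and only if, for some $\alpha>0$,*

$$\theta(x)\ge\theta(x^*)+\alpha|x-x^*|^2\quad\text{for all }x\in S\text{ near }x^*.\tag{2.8}$$

*In that case, $\nabla\theta F\le-a(\theta-\theta(x^*))$ on $S$ near $x^*$, for some $a>0$.*

**Remark 2.5:** The choice $\rho=\varepsilon|F|$ has a geometric explanation. When $x$ moves with unit speed, the linearized constraints change at a rate $O(r)$ at distance $r$ from $x$. Smoothing at scale $\rho$ turns this into a sensitivity $O(r\sqrt N/\rho)$. The relevant distance is $r=|F(x)|$. Thus (2.5) keeps the sensitivity bounded, while the smoothing error is a fixed fraction of the velocity.

**Remark 2.6:** For $x\in S\setminus\Phi$, the barrier law is the unique solution $u$, with $s=s(x,u)>0$, of the rational equation

$$u+c(x)+\varepsilon^2|u|^2\,\frac{\sum_js_j^{-p-1}G_j(x)'}{\sum_js_j^{-p}}=0.$$

Neither law requires knowledge of $L$, $M$, $\kappa$ or the solution.

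**Proof of Theorem 2.4:** Let $u=F(x)$ and take $\mu$ from (2.4). Since $u=Hu$, statement (a) follows, in fact on all of $X$. Multiplying the first equation of (2.4) by $u'$ gives

$$\mathcal D(x):=-\nabla\theta(x)F(x)=|u|^2-\mu's-\mu'g(x)\ge\tfrac34|u|^2-\mu'g(x).\tag{2.9}$$

This proves (b). Next, $F(x)=0$ if and only if $U(x,0)=0$. On $S$, the optimality conditions for $U(x,0)=0$ are the Karush–Kuhn–Tucker conditions. Together with Lemma 2.1, this proves (c).

For (d), Lemma 2.1 gives $|U(y,\rho(y))-U(y,\rho(x))|\le\varepsilon|F(y)-F(x)|$. Hence

$$|F(y)-F(x)|\le2|U(y,\rho(x))-U(x,\rho(x))|.$$

Therefore $F$ is continuous on $X$. Away from its zeros, its upper difference quotient is at most twice the right side of (2.6). By the mean value inequality for Dini derivatives, along a $C^1$ curve in $X$ the change of $F$ is at most the length times the supremum of this bound. If the curve contains zeros of $F$, apply the inequality before the first zero and after the last one. Using segments gives (2.7). Nearby points of $X$ are joined in $X$ by curves of length at most twice their distance, so $F$ is locally Lipschitz on $X$.

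Thus $F$ generates a unique local flow on $X$. By (a), $g(x(t))\le e^{-t}g(x(0))$, so $S$ is invariant. Statement (1) now follows from (H1), (b), (c) and LaSalle's principle.

For the remaining statements, fix $x\in S$ and put

$$\lambda=-(AA')^{-1}A\big((\nabla\theta)'+B'\mu\big)\Big|_x,\qquad\mathcal L(y)=\theta(y)+\mu'g(y)+\lambda'h(y).$$

By (2.4), $\nabla\mathcal L(x)=-u'$. In case (2), $\mathcal L$ is $\kappa^{-1}$-strongly convex and $\mathcal L\le\theta$ on $S$. Hence

$$\min\nolimits_S\theta\ge\theta(x)+\mu'g(x)-\kappa|u|^2/2.$$

Comparison with (2.9) proves (2).

For (3), write $V=\theta-\theta(x^*)$. If $x^*$ is exponentially stable, choose $T$ such that all nearby solutions halve their distance to $x^*$ in time $T$. Then (b) gives

$$V(x(0))\ge\frac34\int_0^T|\dot x|^2dt\ge\frac{3}{16T}|x(0)-x^*|^2,$$

which is (2.8).

Conversely, assume (2.8). The multipliers are bounded near $x^*$. Taylor's formula for $\mathcal L$ and (2.9) therefore give, for $x\in S$ and $y\in\Re^n$ near $x^*$,

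$$\mathcal D(x)\ge\theta(x)-\mathcal L(y)-C|y-x|^2.\tag{2.10}$$

Let $f_i$ range over $V$, the functions $\pm h_1,\dots,\pm h_m$, and the $g_j$ active at $x^*$. Set $z=x-x^*$ and abbreviate $V(x)$ to $V$. Since $f_i(x)\le V$ and $|z|^2\le V/\alpha$, we have $\nabla f_i(x^*)z\le CV$.

Let $v$ be the projection of $z$ on the cone $\{v:\nabla f_i(x^*)v\le0\text{ for all }i\}$, and let $w=z-v$. Then $|v|,|w|\le|z|$. Hoffman's lemma [8] bounds the distance to a polyhedron by a constant times the violation of its inequalities, so $|w|\le CV$.

Fix $a\in(0,1)$ and take

$$y=x^*+(1-a)v+(1-a)^2w=x^*+(1-a)(z-aw).$$

Then $|y-x|\le3a|z|$ and $\nabla f_i(x^*)(y-x^*)\le(1-a)^2\nabla f_i(x^*)z$. Second-order expansion at $x^*$ gives, as $x\to x^*$,

$$f_i(y)\le(1-a)^2f_i(x)+O(|z||w|)+o(|z|^2)=(1-a)^2f_i(x)+o(V).$$

Consequently $\mathcal L(y)\le\theta(x^*)+(1-a)^2V+o(V)$. By (2.10), $\mathcal D\ge(2a-Ca^2-o(1))V$. For a sufficiently small fixed $a$, we get $\mathcal D\ge aV$ near $x^*$. Hence $x^*$ is stable and $V$ decays at rate $a$.

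It remains to bound $|x(t)-x^*|$ linearly in $|z|$. Robinson's theorem [16] states that, under (H2), the distance to $S$ is locally bounded by a constant times the constraint violation. Since $f_i(x^*+v)\le C|z|^2$, there is $\bar x\in S$ within $C|z|^2$ of $x^*+v$. It satisfies

$$V(\bar x)\le C|z|^2,\qquad|x-\bar x|\le CV(x).$$

Compare the solutions starting at $x$ and $\bar x$ by Gronwall's inequality. With $\Lambda$ a local Lipschitz constant,

$$|x(T)-x^*|\le Ce^{-aT/2}|z|+Ce^{\Lambda T}V(x).$$

Choose $T$ with $Ce^{-aT/2}\le1/2$ and $e^{-aT}\le1/4$. The numbers $r_i=|x(iT)-x^*|$ then satisfy $r_{i+1}\le r_i/2+C4^{-i}V(x)$. Since $V(x)\le Cr_0$, we obtain $r_i\le C2^{-i}r_0$. Between these times the distance grows by at most the factor $e^{\Lambda T}$. ◁

## 3. Optimality of the feedback law

**Definition 3.1:** *A law on a family of NLP problems assigns to each problem $P$ a vector field $F_P$ on its feasible set. The law is local if $F_P(x)=F_Q(x)$ whenever the data of $P$ and $Q$ coincide in a neighborhood of $x$.*

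Every formula in $x$ and the derivatives of the data at $x$, of any order, defines a local law. Both laws of Section 2 are local.

For $\kappa\ge1$, let $\mathcal P(n,k,\kappa)$ be the family of problems (1.1) with $m=0$ that satisfy the following conditions.

- On $\Re^n$, $\ \kappa^{-1}I\preceq\nabla^2\theta\preceq I$ and $0\preceq\nabla^2g_j\preceq I$.
- The sublevel set $\Omega=\{x\in S:\theta(x)\le0\}$ is non-empty.
- For each $x\in\Omega$, $\ |\nabla\theta(x)|\le1$ and $g(x)+B(x)\xi\le-\mathbf 1$ for some $\xi$ with $|\xi|\le1$.

Let $\mathcal P_0(n,k,\kappa)$ consist of the $C^\infty$ members that satisfy LICQ at every feasible point.

A law has *constants* $(\Lambda,a)$ on such a family, with $a>0$, if for every member its field has Property 1 on $\Omega$, vanishes at the solution, and satisfies

$$|F(x)-F(y)|\le\Lambda|x-y|,\qquad\nabla\theta(x)F(x)\le-a\big(\theta(x)-\min\nolimits_S\theta\big)\qquad(x,y\in\Omega).\tag{3.1}$$

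**Theorem 3.2:** *Let $n,k\ge2$ and $\kappa\ge1$.*

*a) With $\varepsilon=1/2$, one of the two laws of Definition 2.2 has constants on $\mathcal P(n,k,\kappa)$ satisfying*

$$\Lambda/a\le406\,\kappa\sqrt{\min(n,\lceil\ln(k+1)\rceil)}.$$

*b) Every local law with constants $(\Lambda,a)$ on $\mathcal P_0(n,k,\kappa)$ satisfies*

$$\Lambda/a\ge\frac{\kappa}{1632}\sqrt{\min(n-1,\lfloor\log_2k\rfloor)}.$$

**Remark 3.3:** Locality is essential in (b). On $\mathcal P(n,k,\kappa)$, Antipin's field $F=\Pi_S(x-\nabla\theta(x)')-x$ has $\Lambda=2$. It also has $a=1/\kappa$: insert $y=x+(x^*-x)/\kappa$, where $x^*$ is the solution, in the inequality $\nabla\theta F\le\nabla\theta(x)(y-x)+|y-x|^2/2$, which holds for all $y\in S$. The square root in Theorem 3.2 is therefore the cost of using only local information.

**Proof of Theorem 3.2:** Members of $\mathcal P(n,k,\kappa)$ are strongly convex and strictly feasible, so they satisfy (H1) and (H2). The set $\Omega$ is convex, and on it $L\le1$ and $M\le2$. Part (a) follows from (2.7) and statement (2) of Theorem 2.4.

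For (b), put $d=\min(n-1,\lfloor\log_2k\rfloor)$ and let $\Sigma=\{\pm d^{-1/2}\}^d$. This set consists of unit vectors, the vertices of a cube. Divide each edge of the cube into 250 equal parts, and call the vertices and division points *nodes*. Let $y\in\Re^d$ and $z\in\Re$ be the first $d+1$ coordinates of $x$. Unspecified coordinates of a point are zero.

*Step 1: one problem for each node.* Fix small numbers $\eta_\nu>0$, $\nu\in\Sigma$. For a node $\omega$, let $P^\omega$ have the data

$$\theta(x)=\frac{|x|^2}{2\kappa}-\frac z2-\frac{3\kappa}8,\qquad g^\omega_\nu(x)=4\nu'(y-z\omega)-2z-\eta_\nu\quad(\nu\in\Sigma).$$

The other $k-2^d$ constraint functions equal $-1$.

The set $\{\theta\le0\}$ is the ball of radius $\kappa$ centered at $(y,z)=(0,\kappa/2)$. It contains $\{|x|\le1/2\}$, and $|\nabla\theta|\le1$ on it. The vector $\xi=(\omega,1)/\sqrt2$ has $|\xi|\le1$ and $\nabla g_\nu^\omega\xi=-\sqrt2$. Hence $P^\omega\in\mathcal P(n,k,\kappa)$.

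*Step 2: problems linking adjacent nodes.* Put $\delta=1/(250d)$ and $t=72\delta$. Choose a smooth convex function $\psi$, with second derivative at most $2/t$, such that $\psi(r)=0$ for $r\le t/8$ and $\psi(r)=r-t/2$ for $r\ge7t/8$.

Let $\omega,\tilde\omega$ be adjacent nodes with midpoint $\bar\omega$. Then $\nu'(\omega-\bar\omega)=\sigma_\nu\delta$ with $\sigma_\nu=\pm1$. Define $P^{\omega,\tilde\omega}$ by replacing $g^\omega_\nu$ with

$$g^\omega_\nu(x)+4\delta\,\psi\big((2+\sigma_\nu)z\big).$$

These functions are convex, and their Hessians have norm at most $72\delta/t=1$. Their derivatives along $\xi$ are at most $-\sqrt2+12\delta\le-1$. Thus $P^{\omega,\tilde\omega}\in\mathcal P(n,k,\kappa)$.

There are finitely many problems in Steps 1 and 2. By Sard's theorem, applied to each subset of the constraints, for almost every $\eta$ all of them satisfy LICQ. We use only such $\eta$.

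Near the origin, $P^{\omega,\tilde\omega}$ coincides with $P^\omega$. Near $\bar x=(t\bar\omega,t)$, its nonconstant constraint functions are

$$4\nu'(y-z\bar\omega)-2z-\eta_\nu+8\delta z-2\delta t.$$

This expression is symmetric in $\omega,\tilde\omega$, so $P^{\omega,\tilde\omega}$ and $P^{\tilde\omega,\omega}$ coincide near $\bar x$. It is negative at $\bar x$, and $|\bar x|\le102\delta\le1/2$. Hence $0$ and $\bar x$ lie in $\Omega$ for both problems.

Write $F^\omega$ for the field of $P^\omega$. Locality and (3.1) give $|F^\omega(0)-F^{\tilde\omega}(0)|\le2\Lambda|\bar x|\le204\Lambda\delta$. Summing along an edge yields

$$|F^\omega(0)-F^{\omega^{(i)}}(0)|\le204\Lambda/d\qquad(\omega\in\Sigma),\tag{3.2}$$

where $\omega^{(i)}$ is obtained by changing the sign of $\omega_i$.

*Step 3: averaging over the cube.* Let $Y(\omega)$ and $\zeta(\omega)$ be the $y$ and $z$ components of $F^\omega(0)$. For $\omega$ uniformly distributed on $\Sigma$, (3.2) gives

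$$\mathbb E\,\omega'Y(\omega)=\frac12\sum_{i=1}^d\mathbb E\,\omega_i\big(Y_i(\omega)-Y_i(\omega^{(i)})\big)\le\frac{102\Lambda}{\sqrt d}.\tag{3.3}$$

*Step 4: descent and feasibility.* Fix $\omega\in\Sigma$. The point $\frac\kappa4(\omega,1)$ is feasible for $P^\omega$ and has objective value $\theta(0)-\kappa/16$. By (3.1), $\zeta(\omega)/2\ge a\kappa/16$.

Take $\nu=-\omega$ and the point $\hat x$ with

$$\hat z=d\eta_\nu,\qquad\hat y=\hat z\omega+\tfrac14(2\hat z+\eta_\nu)\nu.$$

Constraint $\nu$ is active at $\hat x$. The others hold because $\tilde\nu'\nu\le1-2/d$ for $\tilde\nu\in\Sigma\setminus\{\nu\}$. Thus $\hat x\in\Omega$ for small $\eta$, and Property 1 gives $\nabla g^\omega_\nu F^\omega(\hat x)\le0$. Since $|\hat x|\le Cd|\eta|$, the Lipschitz bound implies

$$\omega'Y(\omega)\ge\zeta(\omega)/2-C\Lambda d|\eta|\ge a\kappa/16-C\Lambda d|\eta|.$$

Insert this in (3.3) and let $\eta\to0$. We obtain $a\kappa/16\le102\Lambda/\sqrt d$. ◁

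**Remark 3.4:** The sharp order concerns the pointwise rate in (3.1). A dependence on the dimension remains if speed is measured by convergence time. Take $n=d+1$, $k\ge2^d+5^d$ and $\eta=0$. Add to all the problems above the constraints $\nu'y\le3z$, with $\nu$ in a $1/2$-net of the unit sphere having at most $5^d$ elements.

Consider a local law on $\mathcal P(n,k,\kappa)$ with Properties 1, 3 and 4 and Lipschitz constant $\Lambda$ on $\Omega$. Property 1 gives $|Y|\le6\zeta\le12\,\omega'Y$. By (3.3), some vertex has $|F^\omega(0)|\le C\Lambda/\sqrt d$. Its solution from the origin satisfies $|x(t)|\le Ce^{\Lambda t}/\sqrt d$. Halving the objective gap requires $|x(t)|\ge1/32$, and so takes time at least $\Lambda^{-1}(\frac12\ln d-C)$.

We next compare laws on an individual, possibly nonconvex, problem $P$. Call a law *uniformly Lipschitz at* $(P,x^*)$ if, for every $\Gamma>0$, there are $r,\Lambda>0$ with the following property. Let $Q$ be any $C^2$ problem whose data agree with those of $P$ outside the ball of radius $r$ about $x^*$, and differ from them by at most $r$ in the $C^1$ norm and $\Gamma$ in the $C^2$ norm. Then the field of $Q$ is defined, and is $\Lambda$-Lipschitz on the feasible points of that ball.

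**Theorem 3.5:** *Let $P$ satisfy (H1) and (H2), let $x^*$ be a local solution, and let $F$ be given by (2.5). Let $\tilde F$ be a local law that vanishes at critical points and is uniformly Lipschitz at $(P,x^*)$. Then $|\tilde F_P(x)|\le C|F(x)|$ for $x\in S$ near $x^*$. If $x^*$ is exponentially stable for $\tilde F_P$, then (2.8) holds, and $x^*$ is exponentially stable for $F$.*

**Proof:** Let $x\in S\setminus\Phi$ be near $x^*$. Put $u=U(x,0)\ne0$ and $y=x+u$. For each constraint function $f$, let $\hat f$ be its linearization at $x$. For $f=\theta$, let $\hat f$ be the linearization plus $|\cdot-x|^2/2$. Take a smooth function $\chi$ that equals 1 near the origin and vanishes outside the ball of radius $1/2$. Define $Q$ by replacing each $f$ with

$$f+\chi\big((\cdot-y)/|u|\big)(\hat f-f).$$

The change is $O(|u|)$ in $C^1$ and $O(1)$ in $C^2$, and $u\to0$ as $x\to x^*$. The problems $P$ and $Q$ coincide near $x$, while $y$ is a critical point of $Q$. Hence

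$$|\tilde F_P(x)|=|\tilde F_Q(x)-\tilde F_Q(y)|\le\Lambda|u|\le2\Lambda|F(x)|.$$

If $\tilde F_P$ exponentially stabilizes $x^*$, then for a fixed $T$ its solutions from nearby points $x$ satisfy

$$\tfrac12|x-x^*|\le|x(T)-x|\le Te^{\Lambda T}|\tilde F_P(x)|.\tag{3.4}$$

Therefore $|F(x)|\ge|x-x^*|/C$. Over one unit of time, the distance from a solution of $\dot x=F(x)$ to the equilibrium $x^*$ changes by at most a constant factor. Integrating statement (b) of Theorem 2.4 over that time, and using local minimality, gives (2.8). ◁

Finally, we show that the implicit definition cannot be replaced by a short matrix formula. A *formula of length $\ell$ and size $q$* starts from $x,\theta(x),\nabla\theta(x),g(x),B(x)$ and constant matrices, and performs $\ell$ operations. Each operation is a linear or bilinear map, a matrix inversion, or an entrywise positive part. All matrices, including the inputs, have at most $q$ rows and columns. The field of [9], with constant gains and a fixed exponent, has bounded length and size $\max(n,k)$.

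**Theorem 3.6:** *Let $n\ge3$ and $k\ge3n$. If a formula of length $\ell$ and size $q$ defines a law with some constants $(\Lambda,a)$ on $\mathcal P_0(n,k,\kappa)$, then $\ell^2\ln q\ge n/C$, where $C$ is an absolute constant.*

**Proof:** We use the parametric counting method of Mulmuley [13] and the tent-map approximation of a parabola [17]. Put $r=n-2$ and $x=(w,u_0,\dots,u_r)$. The $3r$ inequalities

$$0\le u_i\le2\min(u_{i-1},w-u_{i-1}),\qquad i=1,\dots,r,$$

are strictly feasible. They define a cone $\{x:B_0x\le0\}$, which is generated by its compact section $w=1$. For $t\in[0,1]$, let

$$f_t(x)=u_0-\sum_{i=1}^r4^{-i}u_i-2tu_0+t^2w.$$

Put $b(u)=u(1-u)$ and $T(u)=2\min(u,1-u)$. We have $4b(u)=T(u)+b(T(u))$, and $u+b(u)$ is strictly increasing on $[0,1]$. On the section, therefore, $4b(u_{i-1})\ge u_i+b(u_i)$, with equality exactly when $u_i=T(u_{i-1})$. Hence

$$f_t(x)\ge(u_0-t)^2+4^{-r}b(u_r).$$

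The equality cases show that the minimum of $f_t$ on the section is zero when $T^r(t)\in\{0,1\}$, that is, when $2^rt$ is an integer. Otherwise it is positive.

Put $t_i=i2^{-r-1}$ for $0\le i\le2^{r+1}$. Choose $\gamma>0$ below the minima at all $t_i$ with odd $i$. Let $c_t'x$ be a fixed positive multiple of $f_t(x)-\gamma w$, with $|c_t|\le1$. Consider the problems

$$\min\ \tfrac12|x+c_t|^2-\tfrac12\quad\text{subject to}\quad B_0x\le\eta.$$

After rescaling $B_0$ and adding constant constraints, they belong to $\mathcal P_0(n,k,\kappa)$ for almost every $\eta>0$. Let $F_t$ be their fields.

For odd $i$, the solution at $t_i$ tends to the origin as $\eta\to0$, so $F_{t_i}(0)\to0$. For even $i$, the objective gap at the origin is bounded below independently of $\eta$, and by (3.1) so is $|F_{t_i}(0)|$. Thus, for suitable $\eta$ and $\tau>0$, the function $|F_t(0)|^2-\tau$ alternates in sign at the points $t_i$.

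The inputs of the formula are polynomials of degree at most 4 in $t$. Inductively, on each open interval of a finite partition, all entries computed so far are rational functions with a common nonvanishing denominator. An operation multiplies the degree bound by at most $q+1$, so all degrees are at most $\Delta=4(q+1)^\ell$. Only a positive part refines the partition, and it splits each interval into at most $1+q^2\Delta$ pieces. Counting sign changes, including those at endpoints, gives

$$2^{n-1}\le(2\Delta+2)(1+q^2\Delta)^\ell.$$

Taking logarithms proves the claim. ◁

## 4. Numerical solutions of NLP problems

The Euler schemes in [9] use either projections on nearly active constraints or an additional curvature hypothesis. The margin in Lemma 2.3 makes both unnecessary. Other feasible discrete methods, such as [5], also avoid projection on $S$. Here the iteration is the Euler scheme of a Lipschitz system.

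**Theorem 4.1:** *Assume (H1), (H2) and $m=0$. Let $F$ be the barrier law and let $x_0\in S$.*

**Algorithm:** Set $x_{i+1}=x_i+\tau_iF(x_i)$, where $\tau_i$ is the first of $1,\frac12,\frac14,\dots$ for which

$$x_{i+1}\in S,\qquad\theta(x_{i+1})\le\theta(x_i)+\tfrac12\tau_i\nabla\theta(x_i)F(x_i).$$

*Let $\bar M>0$ bound $M$ on $S_0=\{x\in S:\theta(x)\le\theta(x_0)\}$. Let $\bar L>0$ bound the Hessians of $\theta$ and the $g_j$ on the segments $[x,x+F(x)]$, $x\in S_0$. Then*

$$\tau_i\ge\bar\tau:=\min\Big(\frac12,\frac{\varepsilon^2}{3\bar L\bar M},\frac3{8\bar L}\Big),\qquad\sum_{i\ge0}|F(x_i)|^2\le\frac{8(\theta(x_0)-\min_S\theta)}{3\bar\tau}.$$

*Every accumulation point lies in $\Phi$. If one of them satisfies (2.8), the sequence converges to it R-linearly.*

**Proof:** For $x\in S_0$, $u=F(x)$ and $\tau\le1$, Lemma 2.3 and Taylor's formula give

$$g_j(x+\tau u)\le(1-\tau)g_j(x)-\frac{\tau\varepsilon^2|u|^2}{3\bar M}+\frac{\bar L\tau^2|u|^2}2,$$

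$$\theta(x+\tau u)\le\theta(x)-\tau\mathcal D(x)+\frac{\bar L\tau^2|u|^2}2.$$

Since $\mathcal D\ge\frac34|u|^2$, every $\tau\le2\bar\tau$ passes both tests. This proves the step bound. Summing the decreases proves the second bound, and continuity of $F$ places all accumulation points in $\Phi$.

Suppose that an accumulation point $x^*$ satisfies (2.8), and let $V=\theta-\theta(x^*)$. Then $V(x_i)\downarrow0$. Take a ball about $x^*$ on whose feasible points (2.8) and $\mathcal D\ge aV$ hold. For large $i$, if $x_i$ is in this ball, then $|x_i-x^*|$ and $|F(x_i)|$ are so small that $x_{i+1}$ is in it too. From then on, $V(x_{i+1})\le(1-a\bar\tau/2)V(x_i)$, and (2.8) gives the conclusion. ◁

## 5. Examples

**Example 5.1:** *Smoothing is needed even for convex problems.* Consider

$$\min\ \tfrac12\big(y^2+(w-1)^2+(z+1)^2\big)\quad\text{subject to}\quad\tfrac12(y+w)^2\le z,\quad\tfrac12(y-w)^2\le z.$$

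Assumptions (H1) and (H2) hold. At $x=(y,w,z)$, the point $(Y,W,Z)=x+U(x,0)$ is the projection of $(0,1,-1)$ on

$$Z\ge yY+wW-\tfrac12(y^2+w^2)+|E|,\qquad E=wY+y(W-w).$$

At $x=(0,w,w)$, symmetry gives $Y=0$.

Now take $x=(w^2/2,w,w)$ and let $w\downarrow0$. The projection tends to $(0,1,0)$. Its multipliers satisfy $\mu_1+\mu_2\to1$ and $Y=-(\mu_1+\mu_2)y+(\mu_2-\mu_1)w$. Hence $E=w^2(\mu_2-\mu_1+\frac12+o(1))$. If $E>0$ then $\mu_2=0$, and if $E<0$ then $\mu_1=0$. Both cases contradict this expansion for small $w$. So $E=0$ and $Y=-(\frac12+o(1))w$.

The two points are feasible and lie at distance $w^2/2$. The safe gradient flow is therefore not Lipschitz near the origin, whereas both laws of Definition 2.2 are.

**Example 5.2:** *A degenerate minimizer.* Consider

$$\min\ z\quad\text{subject to}\quad y_1^2\le z,\quad y_2^2\le z.$$

LICQ fails at the solution $x^*=0$. Nevertheless, (H1), (H2) and (2.8) hold, so our laws stabilize it exponentially.

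Compare a field $\Psi(\nabla\theta,g,B)$, where $\Psi$ is locally Lipschitz in its arguments and vanishes on Karush–Kuhn–Tucker data. At $x=(t,0,t^2)$, changing the value $g_2=-t^2$ to zero produces such data, because $\nabla\theta+\nabla g_2=0$. The field is thus $O(t^2)$ there, and (3.4) rules out exponential stability. In particular, our laws are Lipschitz in the state although they are not Lipschitz in the data $(\nabla\theta,g,B)$.

## 6. Conclusions

For $C^2$ problems with compact sublevel sets, the Mangasarian–Fromovitz condition suffices for a Lipschitz feasible descent flow that exponentially stabilizes every minimizer with quadratic growth. On the convex class $\mathcal P(n,k,\kappa)$ with $n,k\ge2$, the best stiffness available from local information has order $\kappa\sqrt{\min(n,\log k)}$. This determines, up to an absolute factor and in the sense of (3.1), the optimum sought in Property 6.

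The constants have not been optimized, and we make no claim about computational efficiency. The lower bound concerns Lipschitz vector fields and is not a bound on the iteration count of discrete algorithms. When speed is measured by convergence time, Remark 3.4 rules out a dimension-free law, but the sharp order remains open.

## Appendix

We first record a consequence of (2.4) that holds for an arbitrary vector $c$. If $\sigma=\min_js_j(x,\xi)>0$, then

$$\sigma|\mu|_1\le\mu's(x,\xi)\le\rho^2-(u+c)'(u-\xi)=\rho^2+\tfrac14|c+\xi|^2-\big|u-\tfrac12(\xi-c)\big|^2.\tag{A.1}$$

**Proof of Lemma 2.1:** For $\rho=0$, (2.4) expresses the optimality conditions of the projection. Let $\rho>0$.

*Barrier smoothing.* The function $\phi(s)=(\sum_js_j^{-p})^{-1/p}$ is concave and positively homogeneous on the positive orthant, and $\phi(s)\le\min_js_j$. Put $\beta=-\ln\phi$. The objective in (2.2) is $c'u+|u|^2/2+\rho^2\beta(s)$. It is strongly convex and tends to infinity at the boundary, so it has a unique minimizer. Its optimality condition is (2.4), with

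$$\mu=\rho^2\nabla\phi(s)'/\phi(s)>0,\qquad\mu's=\rho^2.$$

Concavity and homogeneity also give

$$\mu'\tilde s\ge\rho^2\phi(\tilde s)/\phi(s)\qquad\text{for every }\tilde s>0.\tag{A.2}$$

Let $\tilde u,\tilde\mu,\tilde s$ correspond to $\tilde\rho$. Subtracting the optimality conditions, we get

$$|u-\tilde u|^2=(\mu-\tilde\mu)'(s-\tilde s)=\rho^2+\tilde\rho^2-\mu'\tilde s-\tilde\mu's\le(\rho-\tilde\rho)^2.$$

For $\tilde\rho>0$, the last step uses (A.2) twice and the arithmetic-geometric mean inequality. For $\tilde\rho=0$, it uses nonnegativity of the two subtracted terms.

*Gaussian smoothing.* Let $u_Z=\Pi_{K(x)}(-c+\rho Z)$ and let $\mu_Z$ be its multiplier of least norm. This is a measurable function of $Z$, and it is integrable by (A.1). Put $\mu=\mathbb E\mu_Z$. Averaging gives the first two relations of (2.4). Since $\mu_Z's(x,u_Z)=0$ and $\mathbb E|Z|^2=1$,

$$\mu's(x,u)=\mathbb E\,\mu_Z'G(u_Z-u)=\mathbb E\big[\rho Z'(u_Z-u)-|u_Z-u|^2\big]\le\rho^2/4.$$

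The estimate in $\rho$ holds because projections are nonexpansive and $\mathbb E|Z|\le1$. ◁

**Proof of Lemma 2.3:** Write $u=F(x)$, $L=L(x)$ and $M=M(x)$. Fix $\xi$ with $\sigma=\min_js_j(x,\xi)>0$, and put $R^2=|c|^2+|\xi|^2$. Since $\rho\le|u|/2$, (A.1) gives

$$\sigma|\mu|_1\le-\tfrac34|u|^2+u'(\xi-c)+c'\xi\le\tfrac13|\xi-c|^2+c'\xi\le R^2.$$

Taking the infimum over $\xi$ proves $|\mu|_1\le M$. From now on, $\rho>0$.

*Barrier smoothing.* We have $\phi(\mathbf 1)=k^{-1/p}\ge1/3$. Inequality (A.2) with $\tilde s=\mathbf 1$ yields the margin

$$\min_js_j\ge\phi(s)\ge\rho^2/(3M).\tag{A.3}$$

Direct differentiation shows that $W=\rho^2\nabla^2\beta(s)$ satisfies

$$0\preceq W=(p+1)\operatorname{diag}(\mu_j/s_j)-p\rho^{-2}\mu\mu'\preceq2p\operatorname{diag}(\mu_j/s_j).\tag{A.4}$$

By the implicit function theorem, $U(\cdot,\rho)$ is $C^1$. Let a dot denote differentiation along a unit tangent vector $v$ of $X$ at $x$, with $\rho$ fixed. Put $w=v+\dot u$ and $\zeta=\dot Gu$, so that $|\zeta_j|\le L|u|$.

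Since $Hv=v$, we have $\dot g=Gv$. Hence $\dot s=-(Gw+\zeta)$ and $\dot\mu=W(Gw+\zeta)$. Differentiating the first equation of (2.4) gives

$$w+G'W(Gw+\zeta)=b:=v-\dot c-\dot G'\mu,\qquad|b|\le1+L+LM.$$

Multiplying by $w'$ and completing the square, we get $|w|^2\le|b||w|+\zeta'W\zeta/4$. By (A.3) and (A.4),

$$\zeta'W\zeta\le2pL^2|u|^2\cdot3M^2/\rho^2=6p\,\varepsilon^{-2}L^2M^2.$$

Therefore

$$|\dot u|\le1+|b|+\tfrac12\sqrt{\zeta'W\zeta}\le2+L+2\varepsilon^{-1}LM\sqrt p,$$

which implies (2.6).

*Gaussian smoothing.* Inequality (A.1), applied at scale zero, gives $|U(x,0)|\le(|\xi-c|+|\xi+c|)/2\le R$. Together with Lemma 2.1, this yields

$$\rho\le|U(x,0)|\le R,\qquad|U(x,0)|\le\rho/\varepsilon+\rho.\tag{A.5}$$

For $y\in X$ near $x$, put $\delta=|y-x|$ and

$$l_y(q)=g(y)+G(y)(q-y),\qquad K_y=\{q:l_y(q)\le0\}=y+K(y).$$

Let $z=x-c(x)+\rho Z$. Let $q_y=\Pi_{K_y}(z)$, with multiplier $\nu_y$. Nonexpansiveness gives

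$$|U(y,\rho)-U(x,\rho)|\le2\delta+|c(y)-c(x)|+|\mathbb E(q_y-q_x)|.\tag{A.6}$$

The function $f=\frac12\operatorname{dist}^2(\cdot,K_x)-\frac12\operatorname{dist}^2(\cdot,K_y)$ satisfies $\nabla f(z)'=q_y-q_x$. For every unit vector $v$, Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$v'\mathbb E(q_y-q_x)=\frac n\rho\,\mathbb E[(v'Z)f(z)]\le\frac{\sqrt n}\rho\big(\mathbb Ef(z)^2\big)^{1/2}.\tag{A.7}$$

The point $q_x$ minimizes $\frac12|q-z|^2+\nu_x'l_x(q)$. Evaluating this function at $q_y$, and then exchanging $x$ and $y$, gives

$$f(z)\le\nu_x'(l_x-l_y)(q_y),\qquad-f(z)\le\nu_y'(l_y-l_x)(q_x).\tag{A.8}$$

Take $y$ so close to $x$ that $\delta\le\rho$, that $\min_js_j(y,\xi)\ge\sigma/2$, and that the projections of $x-c(x)$ on $K_x$ and $K_y$ differ by at most $\rho$. Apply (A.1) at $y$, at scale zero, with $y-z$ in place of $c$. Using also (A.5) and nonexpansiveness, we obtain

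$$|\nu_y|_1\le\frac{|y-z+\xi|^2}{2\sigma}\le\frac{R^2}\sigma(2+|Z|)^2,\qquad|q_y-x|\le\frac\rho\varepsilon(2+|Z|).$$

These bounds include the case $y=x$.

Since $x,y\in X$, we have $g(y)+G(y)(x-y)-g(x)=o(\delta)$. Thus each component of $(l_x-l_y)(q)$ is at most $(L+o(1))\delta|q-x|+o(\delta)$ in absolute value, uniformly in $q$. By (A.8),

$$|f(z)|\le\Big(\frac{LR^2\rho}{\sigma\varepsilon}+o(1)\Big)\delta\,(2+|Z|)^3,$$

uniformly in $Z$. Because $\mathbb E|Z|^6\le15$, the root mean square of $(2+|Z|)^3$ is at most $(2+15^{1/6})^3<50$. Substituting in (A.7) and (A.6), and taking the infimum over $\xi$, proves (2.6). ◁
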